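\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}

\title{A Short Proof of the Regret Bound for\\
Misspecified Gaussian Process Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bandit optimization of a function that lies within uniform distance
$\epsilon$ of a ball in a Reproducing Kernel Hilbert Space (RKHS). Bogunovic and
Krause showed that their Phased GP Uncertainty Sampling algorithm, which is not
told $\epsilon$, pays only $\tilde O(\epsilon T\sqrt{\gamma_T})$ additional regret
for this misspecification. We give a short proof of their theorem from first
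principles, with explicit constants, for general kernels and infinite action sets.
One Cauchy--Schwarz inequality and one finite-dimensional Gaussian integral control
the whole estimation error, and all actions are compared with a single action that
is never eliminated. The proof needs no martingale inequality, no operators on the
RKHS, and no discretization.
\end{abstract}

\section{Introduction}
Gaussian process (GP) bandit methods are a standard tool for optimizing functions
that are expensive to evaluate, for instance in sensing and in hyperparameter
tuning. They use a kernel to carry information from observed actions to unobserved
ones, and their classical guarantees require the reward function to have bounded
norm in the RKHS of that kernel~\cite{srinivas,chowdhury}.

Bogunovic and Krause~\cite{bk} relaxed this requirement, allowing the reward to be
at an unknown uniform distance $\epsilon$ from such a function. The proof of their
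main result~\cite[Theorem~2]{bk} has four components. It imports a confidence bound
that rests on a self-normalized martingale inequality for kernels. It compares the
actual estimator with a hypothetical well-specified one, through operator
calculations adapted from~\cite{corruption}. It imports a bound on sums of
posterior standard deviations. Finally, it follows the best remaining action from
episode to episode and sums the resulting losses.

In this paper, we prove the same theorem with much less. The entire argument,
including what replaces the imported results, is contained in
Appendices~\ref{app:aux} and~\ref{app:main}.

\textbf{Related work on GP bandits.}
The confidence bounds of~\cite{chowdhury,durand} allow each action to depend on all
earlier rewards. Vakili et al.~\cite{vakili} observed that uncertainty sampling
does not need this generality, and Li and Scarlett~\cite{li} used this observation
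in batched elimination. Their bounds are pointwise, so they call for a finite
action set or a discretization. We use the same observation, but keep uniformity in
the action by means of the Gaussian integral of Hsu, Kakade and Zhang~\cite{hkz},
which is a fixed-design form of the method of mixtures~\cite{abbasi}. Our
deterministic tools are also known. For the variational formula~\eqref{eq:var},
see~\cite{kanagawa} and~\cite[Proposition~1]{vakili}; for the product
formula~\eqref{eq:det}, see~\cite{srinivas}. Inequality~\eqref{eq:cs} is an error
bound of the type used in optimal recovery~\cite{golomb,lahr}. Recently, Maran and
Szepesv\'ari~\cite{maran} improved the dependence on $\epsilon$ under additional
spectral assumptions, with a different algorithm that takes $\epsilon$ as input.

\textbf{Related work on misspecified linear bandits.}
Lattimore, Szepesv\'ari and Weisz~\cite{lsw} noted that whenever phased elimination
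discards its best action, it keeps one that is almost as good. This observation
underlies~\cite{bk}, and our choice of comparator is an extremal form of it.
Camilleri et al.~\cite{camilleri} treat misspecified kernel bandits on finite action
sets by optimal design and robust estimation. The idea of ending the analysis once
the confidence width reaches the misspecification level, which we use only in
Proposition~\ref{prop:double}, appears in~\cite{camilleri,zhu}.

\textbf{Contributions.}
Our contribution is a simpler route to a known theorem:
\begin{itemize}
\item We prove the misspecified confidence bound directly
(Lemma~\ref{lem:conf}). Misspecification needs no lemma of its own, because it
enters the same Cauchy--Schwarz inequality as the regularization bias. The noise is
handled by that inequality and Markov's inequality.
\item We find one comparator that is active in every episode, by maximizing the
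reward plus a bonus for survival. The usual realizable argument then bounds the
regret of each round, and \cite[Theorem~2]{bk} follows (Theorem~\ref{thm:main}).
\item We note that if the confidence widths are doubled, the comparator step can be
dropped, together with the factor $\log T$ in the misspecification term
(Proposition~\ref{prop:double}).
\end{itemize}

\section{Problem statement}\label{sec:problem}
We work in the setting of~\cite{bk}. Let $\D\subset\bR^d$ be a compact action set,
and let $k$ be a positive semidefinite kernel on $\D$ with $k(x,x)\le1$ and RKHS
$(\Hk,\|\cdot\|_k)$. In round $t$ the learner plays $x_t\in\D$ and observes
$f^*(x_t)+\eta_t$. The noise variables are independent and $\sigma$-sub-Gaussian,
i.e., $\bE\exp(u\eta_t)\le\exp(\sigma^2u^2/2)$ for all $u\in\bR$. The assumption on
the reward $f^*:\D\to\bR$ is that some $f\in\Hk$ satisfies
\begin{equation}\label{eq:model}
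  \|f\|_k\le B,\qquad \|f-f^*\|_\infty\le\epsilon .
\end{equation}
We fix such an $f$ throughout. The learner knows $k$, $B$ and $\sigma$, but not
$\epsilon\ge0$. For a maximizer $x^*$ of $f^*$, its cumulative regret is
\[
  R_T^*=\sum_{t=1}^T\big(f^*(x^*)-f^*(x_t)\big).
\]
As in~\cite{bk}, the maxima of $f^*$ and $f$, and those in the algorithm, are
assumed to be attained.

\section{Phased elimination for misspecified kernelized bandits}
We first state a confidence bound for a fixed list of actions, and then the
algorithm and its guarantee. Proofs are in the supplementary material.

\subsection{Learning with Gaussian Processes}\label{sec:gp}
Fix $\lambda>0$ and a list $S=(a_1,\dots,a_m)$ of actions, with repetitions
allowed. Write $h_S=(h(a_i))_{i\le m}$ for a function $h$, and put
$k_m(x)=(k(a_i,x))_{i\le m}$ and $K_m=(k(a_i,a_j))_{i,j\le m}$. Given observations
$Y=f^*_S+\eta$, the GP posterior mean and variance are
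\begin{equation}\label{eq:post}
  \mu_m(x)=k_m(x)^\top(K_m+\lambda I)^{-1}Y,\qquad
  \sigma_m^2(x)=k(x,x)-k_m(x)^\top(K_m+\lambda I)^{-1}k_m(x).
\end{equation}
We write $\sigma_i^2$ for the variance after the first $i$ actions, with
$\sigma_0^2(x)=k(x,x)$. The maximum information gain is
$\gamma_m=\sup_{S\in\D^m}\frac12\ln\det(I+K_m/\lambda)$. The confidence parameter
of the realizable setting, at level $\delta_0\in(0,1)$, is\footnote{The displayed
definitions in~\cite{bk} omit the logarithm in $\gamma_m$ and the square in
$\sigma_{i-1}^2$. We use the standard forms, as do the proofs there.}
\begin{equation}\label{eq:beta}
  \beta_{m+1}=B+\frac{\sigma}{\sqrt\lambda}
  \Big(2\ln\frac1{\delta_0}
  +\sum_{i=1}^m\ln\big(1+\sigma_{i-1}^2(a_i)/\lambda\big)\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:conf}
Let $S$ be fixed. With probability at least $1-\delta_0$, simultaneously for all
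$x\in\D$,
\[
  |\mu_m(x)-f(x)|\le\big(\beta_{m+1}+\epsilon\sqrt{m/\lambda}\big)\,\sigma_m(x).
\]
\end{lemma}

This single statement does the work of Lemmas~1 and~2 of~\cite{bk}.

\subsection{Unknown misspecification error: Phased GP Uncertainty Sampling}
\label{sec:alg}
Algorithm~\ref{alg} restarts from the prior in each episode, and it selects all
actions of the episode before seeing any of their rewards. This is why a bound for
fixed $S$ is enough.

\begin{algorithm}[ht]
\caption{Phased GP Uncertainty Sampling~\cite{bk}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Require:} $k$, $\D$, $B$, $\lambda$, $\sigma$, $\delta_0$.
       Set $\D_1=\D$.
\FOR{$e=1,2,\dots$, stopping as soon as $T$ actions have been played}
  \STATE Discard earlier data and set $m=m_e=2^{e-1}$.
  \STATE For $i=1,\dots,m$, select
         $a_i\in\argmax_{x\in\D_e}\sigma_{i-1}^2(x)$.
  \STATE Play $a_1,\dots,a_m$, and form $U_e=\mu_m+\beta_{m+1}\sigma_m$ and
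         $L_e=\mu_m-\beta_{m+1}\sigma_m$.
  \STATE Take $\hat x_e\in\argmax_{x\in\D_e}L_e(x)$ and set
         $\D_{e+1}=\{x\in\D_e:U_e(x)\ge L_e(\hat x_e)\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Round $T$ falls in episode $E=\lfloor\log_2T\rfloor+1$. We use the deterministic
quantities
\[
  \Gamma=2(1+\lambda)\gamma_T,\qquad
  \rho=\epsilon\sqrt{\Gamma/\lambda},\qquad
  \bar\beta=B+\frac{\sigma}{\sqrt\lambda}\sqrt{2\ln(1/\delta_0)+2\gamma_T}.
\]

\begin{theorem}\label{thm:main}
Let $f^*$ and $\epsilon\ge0$ satisfy~\eqref{eq:model}, let $\delta\in(0,1)$, and
run Algorithm~\ref{alg} with $\delta_0=\delta/E$. With probability at least
$1-\delta$, every round $t\le T$ satisfies
\begin{equation}\label{eq:round}
  f^*(x^*)-f^*(x_t)\le8\bar\beta\sqrt{\Gamma/t}+2E\rho+2\epsilon,
\end{equation}
and consequently
\[
  R_T^*\le16\bar\beta\sqrt{\Gamma T}+2(E\rho+\epsilon)T
  =\tilde O\Big(B\sqrt{\gamma_TT}
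  +\sqrt{(\ln(1/\delta)+\gamma_T)\gamma_TT}+\epsilon T\sqrt{\gamma_T}\Big).
\]
\end{theorem}

This is \cite[Theorem~2]{bk}. As there, $\tilde O$ hides polylogarithmic factors in
$T$, treats $\lambda$ and $\sigma$ as constants, and absorbs $\epsilon T$ into
$\epsilon T\sqrt{\gamma_T}$. The explicit bound has the same single factor $\log T$
in the misspecification term as the original proof. Our proof also applies
unchanged if $\beta_{m+1}$ is replaced by any value in $[\beta_{m+1},\bar\beta]$,
for example by putting $2\gamma_m$ in place of the sum in~\eqref{eq:beta}.

The choice $\delta_0=\delta/E$ makes explicit a union bound that~\cite{bk} leaves
implicit when it applies its confidence lemma once per episode. It is not a loss of
strength: Appendix~\ref{app:delta} shows that the regret bound can fail
if~\eqref{eq:beta} is used with $\delta_0=\delta$ in every episode. When $T$ is
unknown, one can use level $\delta/(e(e+1))$ in episode $e$. The same proof then
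applies with $\delta_0=\delta/E^2$ in $\bar\beta$.

\subsection{Enlarged confidence bounds}\label{sec:double}
The factor $E$ in~\eqref{eq:round} pays for possible wrong eliminations in every
episode. A constant enlargement of the intervals, which requires no knowledge of
$\epsilon$, removes it.

\begin{prop}\label{prop:double}
In the setting of Theorem~\ref{thm:main}, define $U_e$ and $L_e$ with
$2\beta_{m+1}$ in place of $\beta_{m+1}$. Then, with probability at least
$1-\delta$,
\[
  R_T^*\le32\bar\beta\sqrt{\Gamma T}+(10\rho+2\epsilon)T .
\]
\end{prop}

\section{Conclusion}
We have given an elementary proof of the regret bound of Phased GP Uncertainty
Sampling under unknown misspecification. Each episode is a fixed-design regression
problem, and the episodes are linked by one comparator that survives all of them.
The argument depends on actions being chosen without feedback within an episode, so
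it does not cover the optimistic and contextual algorithms also studied
in~\cite{bk}.

\begin{thebibliography}{99}
\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem{bk} I.~Bogunovic and A.~Krause.
Misspecified Gaussian process bandit optimization. In \emph{NeurIPS}, 2021.
arXiv:2111.05008.

\bibitem{corruption} I.~Bogunovic, A.~Krause, and J.~Scarlett.
Corruption-tolerant Gaussian process bandit optimization. In \emph{AISTATS}, 2020.

\bibitem{camilleri} R.~Camilleri, J.~Katz-Samuels, and K.~Jamieson.
High-dimensional experimental design and kernel bandits. In \emph{ICML}, 2021.
arXiv:2105.05806.

\bibitem{chowdhury} S.~R. Chowdhury and A.~Gopalan.
On kernelized multi-armed bandits. In \emph{ICML}, 2017.

\bibitem{durand} A.~Durand, O.-A. Maillard, and J.~Pineau.
Streaming kernel regression with provably adaptive mean, variance, and
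regularization. \emph{Journal of Machine Learning Research}, 19, 2018.

\bibitem{golomb} M.~Golomb and H.~F. Weinberger.
Optimal approximation and error bounds. In \emph{On Numerical Approximation}.
University of Wisconsin Press, 1959.

\bibitem{hkz} D.~Hsu, S.~M. Kakade, and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electronic Communications in Probability}, 17, 2012. arXiv:1110.2842.

\bibitem{kanagawa} M.~Kanagawa, P.~Hennig, D.~Sejdinovic, and B.~K. Sriperumbudur.
Gaussian processes and kernel methods: A review on connections and equivalences.
arXiv:1807.02582, 2018.

\bibitem{lahr} A.~Lahr, J.~K\"ohler, A.~Scampicchio, and M.~N. Zeilinger.
Optimal kernel regression bounds under energy-bounded noise.
arXiv:2505.22235, 2025.

\bibitem{lsw} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz.
Learning with good feature representations in bandits and in RL with a generative
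model. In \emph{ICML}, 2020. arXiv:1911.07676.

\bibitem{li} Z.~Li and J.~Scarlett.
Gaussian process bandit optimization with few batches. In \emph{AISTATS}, 2022.

\bibitem{maran} D.~Maran and C.~Szepesv\'ari.
Sharper guarantees for misspecified kernelized bandit optimization.
arXiv:2605.05967, 2026.

\bibitem{srinivas} N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: No regret and experimental
design. In \emph{ICML}, 2010.

\bibitem{vakili} S.~Vakili, N.~Bouziani, S.~Jalali, A.~Bernacchia, and D.-S. Shiu.
Optimal order simple regret for Gaussian process bandits. In \emph{NeurIPS}, 2021.
arXiv:2108.09262.

\bibitem{zhu} Y.~Zhu, D.~Zhou, R.~Jiang, Q.~Gu, R.~Willett, and R.~Nowak.
Pure exploration in kernel and neural bandits. In \emph{NeurIPS}, 2021.
arXiv:2106.12034.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

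\section{GP bandits: Two auxiliary identities}\label{app:aux}
The first identity is
\begin{equation}\label{eq:var}
  \sigma_m^2(x)=\min_{w\in\bR^m}
  \Big\{\big\|k(\cdot,x)-\textstyle\sum_iw_ik(\cdot,a_i)\big\|_k^2
  +\lambda\|w\|_2^2\Big\}.
\end{equation}
Indeed, the expression in braces equals
$k(x,x)-2w^\top k_m(x)+w^\top(K_m+\lambda I)w$, which is minimized at
$w(x)=(K_m+\lambda I)^{-1}k_m(x)$. Restricting to $w_m=0$ shows that
$\sigma_m\le\sigma_{m-1}\le\dots\le\sigma_0\le1$.

The second identity is
\begin{equation}\label{eq:det}
  \det(I+K_m/\lambda)=\prod_{i=1}^m\big(1+\sigma_{i-1}^2(a_i)/\lambda\big).
\end{equation}
It holds because, by~\eqref{eq:post}, the Schur complement of $K_{i-1}+\lambda I$
in $K_i+\lambda I$ is $\lambda+\sigma_{i-1}^2(a_i)$. In particular, $\gamma_m$ is
nondecreasing, and $\beta_{m+1}\le\bar\beta$ for $m\le T$.

\section{Proofs from Sections~\ref{sec:gp} and~\ref{sec:alg}
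(Phased GP Uncertainty Sampling)}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Write $K=K_m$. For any $h\in\Hk$ and $v\in\bR^m$, the reproducing property gives
\[
  h(x)-w(x)^\top v
  =\big\langle h,\;k(\cdot,x)-\textstyle\sum_iw_i(x)k(\cdot,a_i)\big\rangle_k
  +w(x)^\top(h_S-v).
\]
By Cauchy--Schwarz and~\eqref{eq:var},
\begin{equation}\label{eq:cs}
  |h(x)-w(x)^\top v|
  \le\big(\|h\|_k^2+\|h_S-v\|_2^2/\lambda\big)^{1/2}\sigma_m(x).
\end{equation}
We apply this to the two terms of $\mu_m(x)=w(x)^\top f^*_S+w(x)^\top\eta$. Taking
$h=f$ and $v=f^*_S$ gives
\begin{equation}\label{eq:bias}
  |f(x)-w(x)^\top f_S^*|\le\big(B+\epsilon\sqrt{m/\lambda}\big)\sigma_m(x).
\end{equation}
Next take $v=0$ and $h=w(\cdot)^\top\eta=\sum_i\alpha_ik(\cdot,a_i)$, where
$\alpha=(K+\lambda I)^{-1}\eta$. Since $\|h\|_k^2=\alpha^\top K\alpha$ and
$h_S=K\alpha$, we get
\begin{equation}\label{eq:noise}
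  |w(x)^\top\eta|\le(\eta^\top A\eta/\lambda)^{1/2}\sigma_m(x),
  \qquad A=K(K+\lambda I)^{-1}.
\end{equation}
We may assume $\sigma>0$, since otherwise $\eta=0$. The matrix $A$ is symmetric
with eigenvalues in $[0,1)$. Let $g\sim\mathcal N(0,A)$ be independent of $\eta$.
Integrating $\exp(g^\top\eta/\sigma)$ in the two possible orders,
\[
  \bE\exp\Big(\frac{\eta^\top A\eta}{2\sigma^2}\Big)
  =\bE\exp\Big(\frac{g^\top\eta}{\sigma}\Big)
  \le\bE\exp\Big(\frac{\|g\|_2^2}{2}\Big)
  =\det(I-A)^{-1/2}=\det(I+K/\lambda)^{1/2}.
\]
By Markov's inequality and~\eqref{eq:det}, the event
$(\eta^\top A\eta/\lambda)^{1/2}\le\beta_{m+1}-B$ has probability at least
$1-\delta_0$. It does not depend on $x$, so adding~\eqref{eq:bias}
and~\eqref{eq:noise} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{One episode.}
Let $e<E$, $m=m_e$ and $x\in\D_e$. By the sampling rule,
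$\sigma_m(x)\le\sigma_{i-1}(x)\le\sigma_{i-1}(a_i)$ for every $i\le m$,
so~\eqref{eq:det} gives $m\ln(1+\sigma_m^2(x)/\lambda)\le2\gamma_T$. Also,
$\ln(1+k(x,x)/\lambda)\le2\gamma_1\le2\gamma_T$ on all of $\D$. Since
$\ln(1+s/\lambda)\ge s/(\lambda+s)\ge s/(\lambda+1)$ for $s\in[0,1]$, we obtain
\begin{equation}\label{eq:width}
  \sigma_{m_e}^2(x)\le\Gamma/m_e\quad(x\in\D_e),
  \qquad k(x,x)\le\Gamma\quad(x\in\D).
\end{equation}
Conditionally on the earlier episodes, the actions of episode $e$ are fixed and its
noise has its original distribution. Hence, with probability at least $1-\delta$,
the conclusion of Lemma~\ref{lem:conf} holds in every episode $e<E$. We work on
this event, where~\eqref{eq:width} yields
\begin{equation}\label{eq:sandwich}
  L_e-\rho\le f\le U_e+\rho\quad\text{on }\D_e .
\end{equation}

\textbf{Comparator.}
Let $N(x)=\max\{e\le E:x\in\D_e\}$, and let $z$ maximize the score $f+2\rho N$ over
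the finite set $\{x^*,\hat x_1,\dots,\hat x_{E-1}\}$. If $N(z)=e<E$, then
\[
  f(z)-\rho\le U_e(z)<L_e(\hat x_e)\le f(\hat x_e)+\rho .
\]
But $N(\hat x_e)\ge e+1$, because $U_e\ge L_e$, so $\hat x_e$ would have a strictly
higher score than $z$. Thus $z$ is active in all $E$ episodes. Comparing its score
with that of $x^*$ gives
\begin{equation}\label{eq:comp}
  f(x^*)-f(z)\le2(E-1)\rho .
\end{equation}

\textbf{Regret.}
If $e<E$ and $x\in\D_{e+1}$, then $U_e(x)\ge L_e(z)$, since $z\in\D_e$.
By~\eqref{eq:sandwich} and~\eqref{eq:width},
\begin{equation}\label{eq:gap}
  f(z)-f(x)\le(U_e-L_e)(z)+(U_e-L_e)(x)+2\rho
  \le4\beta_{m_e+1}\sqrt{\Gamma/m_e}+2\rho .
\end{equation}
A round $t$ of episode $e+1$ has $t<4m_e$, so
$f(z)-f(x_t)\le8\bar\beta\sqrt{\Gamma/t}+2\rho$. This holds for $t=1$ as well,
because $|f(x)|\le B\sqrt{k(x,x)}\le B\sqrt\Gamma$. Adding~\eqref{eq:comp}, and
$2\epsilon$ to pass from $f$ to $f^*$, proves~\eqref{eq:round}. The cumulative
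bound follows from $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete. It does not use the remaining
two sections.

\section{Proof from Section~\ref{sec:double} (Enlarged confidence bounds)}

\begin{proof}[Proof of Proposition~\ref{prop:double}]
Work on the event that Lemma~\ref{lem:conf} holds in every episode $e<E$, and now
let $z$ maximize $f$ over $\D$. Let $e_0$ be the first $e<E$ with
$\epsilon\sqrt{m_e/\lambda}>\beta_{m_e+1}$, or $e_0=E$ if there is none. For
$e<e_0$, the doubled intervals satisfy $L_e\le f\le U_e$, so $z\in\D_{e_0}$.
Therefore~\eqref{eq:gap} holds, with $8$ in place of $4$, for all
$e\le\min\{e_0,E-1\}$. As before, this gives
$f(z)-f(x_t)\le16\bar\beta\sqrt{\Gamma/t}+2\rho$ in episodes $1,\dots,e_0$. If
$e_0<E$, every later action lies in $\D_{e_0+1}$, where the same inequality gives
\[
  f(z)-f(x_t)\le8\beta_{m_{e_0}+1}\sqrt{\Gamma/m_{e_0}}+2\rho\le10\rho .
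\]
Add $2\epsilon$ per round and sum over $t$.
\end{proof}

\section{Dependence on the confidence parameter}\label{app:delta}
We show that the failure probability has to be shared among episodes. For any fixed
$\delta_0\in(0,1)$, we construct a realizable instance with $\gamma_T=O(\log T)$ on
which Algorithm~\ref{alg} has linear regret with probability as close to one as
desired.

Take $B=\lambda=\sigma=1$ and standard Gaussian noise. Let $J\ge1$, let $C$ be a
power of two, and put $n_j=(16C)^j$. Use the linear kernel on
$\D=\{0,v_1,\dots,v_J\}\subset\bR^J$, where the $v_j$ are orthogonal and
$\|v_j\|_2^2=1/n_j$. Then $\gamma_T\le\frac J2\ln(1+T)$. Let $f^*$ be the linear
function of norm one with $f^*(v_j)=-(Jn_j)^{-1/2}$. The only optimal action is
$0$, so its elimination forces linear regret.

Let \emph{stage $j$} consist of the episodes whose active set is
$\{0,v_j,\dots,v_J\}$. Such an episode, if it has length $m=cn_j$ with $c\le C$,
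samples only $v_j$, because the variance at $v_j$ stays at least
$1/(n_j+m)>1/n_{j+1}$. At its end,
\[
  Q_c:=\frac{\mu_m(v_j)}{\sigma_m(v_j)}
  =\frac{\sqrt c\,Z-c/\sqrt J}{\sqrt{1+c}},\qquad
  \beta_{m+1}=b_c:=1+\sqrt{2\ln(1/\delta_0)+\ln(1+c)},
\]
where $Z$ is a fresh standard Gaussian. We have $L_e(0)=U_e(0)=0$, and $L_e<0<U_e$
at the unsampled $v_i$. Hence $0$ is eliminated if $Q_c>b_c$, only $v_j$ is
eliminated if $Q_c<-b_c$, and nothing is eliminated otherwise.

Call stage $j$ \emph{timely} if its first episode has $c\le1/8$. Stage $1$ is
timely. Conditionally on the history at the start of a timely stage, the following
hold.
\begin{itemize}
\item For $c\le1/16$, Chebyshev's inequality gives
$\Pr(Q_c<-b_c)\le\Pr(\sqrt c\,Z<-1/2)\le4c$. Over the dyadic values of $c$, these
bounds sum to at most $1/2$. At $c=1/8$ we have $\Pr(Q_c>b_c)\ge p$, for some $p>0$
depending only on $\delta_0$. So the stage eliminates $0$ with probability at least
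$p/2$.
\item The stage continues beyond $c=C$ with probability at most
$\theta=\Pr(Q_C\ge-b_C)$. For fixed $J$, this tends to zero as $C\to\infty$: the
mean of $Q_C$ is asymptotic to $-\sqrt{C/J}$, its variance is below one, and
$b_C=O(\sqrt{\ln C})$.
\item If $j<J$ and the stage eliminates $v_j$ at some $c\le C$, the next episode has
length at most $2Cn_j=n_{j+1}/8$, so stage $j+1$ is timely.
\end{itemize}
It follows that $0$ survives the episode of length $Cn_J$ with probability at most
$(1-p/2)^J+J\theta$. Choosing first $J$ and then $C$ large makes this arbitrarily
small.

\end{document}
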